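# From Symmetry to Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Birgé & Massart (1997) showed that, for density estimation in $\mathbb L^2$, not knowing the best member of a nested family of sieves costs only a constant factor. There are now general theories of this kind for the $\mathbb L^2$, $\mathbb L^1$ and Hellinger distances; see Barron, Birgé & Massart (1999), Devroye & Lugosi (2001) and Birgé (2006, 2014). They rely on the fact that two densities which are far apart for the loss are easy to test. When this fails, adaptation may have a price. For estimation at a point the price is logarithmic (Lepski 1990, Brown & Low 1996, Cai & Low 2005).

The $\mathbb L^p$-norms with $2<p\le\infty$ are not controlled by tests either. Yet adaptation has been found to be free, or nearly so, in one example after another. Donoho, Johnstone, Kerkyacharian & Picard (1995, 1996) and Juditsky (1997) deal with Besov balls, and Goldenshluger & Lepski (2011, 2014) and Lepski (2015) with anisotropic Nikol'skii classes. Schmidt-Hieber (2013) treats all the $\mathbb L^p$-losses at once on Hölder balls. Each of these proofs uses special estimators, the approximation theory of the classes, and the value of the minimax rate.

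The general selection methods do not explain these examples. The method of Lepski (1991) takes strong deviation bounds as an assumption. The remainder in Goldenshluger (2009) depends on the shape of the differences between the estimators. Juditsky & Nemirovski (2022) allow arbitrary convex classes and seminorms, but they bound a fixed quantile of the loss, with a sample size that grows with the number of classes.

Our purpose is to show that free adaptation follows from symmetry alone. Consider any totally ordered family of balls of translation invariant seminorms, restricted to bounded densities. We prove the following.

- For every translation invariant loss dominated by the sup-norm, one estimator attains the minimax risk on all the balls, up to a constant factor and an additive term of order $n^{-1/2}$. The factor depends only on the bound on the densities and on the moment considered. It does not depend on the seminorms, the loss, the dimension or the number of balls.
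- For rates polynomially slower than $n^{-1/2}$, the estimator need not depend on the loss. The same one is rate optimal for every $\mathbb L^p$-norm, $1\le p\le\infty$. It is also rate optimal for every other rearrangement invariant norm, under a mild condition on either the norm or the class.

The minimax rates need not be known, and no basis or kernel is involved. The results hold on any compact homogeneous space. On spheres they extend to losses involving derivatives of any order. On the torus they do not, and we determine exactly the invariant losses for which they hold. We also show that neither the invariance nor the ordering of the classes can be dropped.

Birgé and Massart obtain their deviation bounds from Talagrand's inequality. Here that role is played by Theorem 1: on an invariant class, an accuracy $r$ reached with probability $1/2$ can be reached, up to a constant, with an error probability polynomially small in $\sqrt n\,r$. That a transitive symmetry should gain a logarithm is familiar from Friedgut & Kalai (1996), although our argument is different. Our estimators are built from nonadaptive minimax estimators. We make no claim about their computation or about sharp constants.

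## 2 The statistical framework

### 2.1 The model and the losses

A compact metrizable group $G$ acts continuously and transitively on a compact metric space $\mathcal X$, and $\mu$ is the invariant probability on $\mathcal X$. The main example is $G=\mathcal X=\mathbb T^d$. We observe i.i.d. variables $X_1,\dots,X_n$ with density $s$ with respect to $\mu$, and write $\mathbb P_s$ and $\mathbb E_s$ accordingly. The set of densities bounded by $B$ is $\mathcal D_B$. The norm of $\mathbb L^2(\mu)$ is $\|\cdot\|$ and that of $\mathbb L^p(\mu)$ is $\|\cdot\|_p$.

For $\tau\in G$ we put $\tau g(x)=g(\tau^{-1}x)$. If $A\subset G$ has Haar probability $|A|>0$, we put
$$T_Ag=\frac1{|A|}\int_A\tau g\,d\tau .$$

A *loss* is a map $N(g)=\sup_{\varphi\in\Phi}|\langle\varphi,g\rangle|\in[0,+\infty]$, where $\Phi\subset\mathbb L^2(\mu)$. Equivalently, it is a lower semicontinuous seminorm which may take infinite values. Estimators take values in $\mathbb L^2(\mu)$ and may be randomized. The minimax risk of a set $K$ of densities is
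$$R_n(K,N)=\inf_{\hat s}\sup_{s\in K}\mathbb E_s[N(\hat s-s)],$$
which we always assume to be finite.

**L: Invariant loss of order $k$** *One has $N(\tau g)=N(g)$ for all $\tau$ and $g$. Moreover, for some integer $k\ge1$,*
$$N(T_A^kg)\le|A|^{-k/2}\|g\|\qquad\text{for all } g \text{ and all } A \text{ with } |A|>0. \tag{1}$$

By transitivity, $\tau^{-1}x$ has distribution $\mu$ when $\tau$ is Haar distributed. The Cauchy–Schwarz inequality then gives $\|T_Ag\|_\infty\le|A|^{-1/2}\|g\|$. Hence *every invariant loss with $N\le\|\cdot\|_\infty$ satisfies* **L** *with $k=1$.*

Let $g^*$ be the decreasing rearrangement of $|g|$ on $(0,1)$, and $g^{**}(t)=t^{-1}\int_0^tg^*$. A *rearrangement invariant (r.i.) norm* is a loss of the form
$$N(g)=\sup_{w\in W}\int_0^1wg^*,\qquad N(1)=1,$$
where $W$ is a set of nonnegative nonincreasing functions. All normalized rearrangement invariant Banach function norms have this form, in particular the Lebesgue, Lorentz and Orlicz norms (Bennett & Sharpley 1988, Chapter 2). We put $\chi_N(t)=\sup_{w\in W}\int_0^tw$, so that $t\le\chi_N(t)\le1$. For $\mathbb L^p$ one has $\chi_N(t)=t^{1/p}$.

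### 2.2 Invariant classes and scales

**C: Invariant class** *The set $K$ is nonempty, convex and stable under $G$. For some integer $B=B(K)\ge2$, it is contained in $\mathcal D_B$ and*
$$1+(s-t)/B\in K\qquad\text{for all } s,t\in K. \tag{2}$$

In particular $1\in K$. If $|\cdot|$ is any invariant seminorm, possibly with infinite values, the ball $\{s\in\mathcal D_B:\ |s-1|\le L\}$ satisfies **C**. Indeed $1+(s-t)/B$ is a density bounded by 2, and $|s-t|/B\le L$.

A *scale* is a family $\mathcal K$ of sets satisfying **C** which is totally ordered by inclusion. It may be uncountable, it may depend on $n$, and $B(K)$ may vary along it.

## 3 Presentation of some of the results

Throughout, $\kappa$ denotes a universal constant. In this section $\mathcal X=\mathbb T^d$. We are given an integer $B\ge2$ and translation invariant seminorms $|\cdot|_\alpha$ which are nondecreasing in a real parameter $\alpha$, and we put
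$$K_\alpha=\{s\in\mathcal D_B:\ |s-1|_\alpha\le1\}.$$
One may think of Besov seminorms, of seminorms of dominating mixed smoothness, of weighted $\ell^1$-norms of the Fourier coefficients, or of the multiples of a single seminorm.

### 3.1 A given loss

**Proposition 1** *For every $n\ge1$, $p\in[1,\infty]$ and $q\ge1$ there is an estimator $\tilde s$ such that, for all $\alpha$,*
$$\sup_{s\in K_\alpha}\big(\mathbb E_s\|\tilde s-s\|_p^q\big)^{1/q}\le\kappa B^3\sqrt q\,\big[R_n(K_\alpha,\|\cdot\|_p)+n^{-1/2}\big].$$

Some additive term is unavoidable, since a scale may contain the class $\{1\}$, whose minimax risk is zero.

### 3.2 All the losses at once

**Proposition 2** *Given $q\ge1$, there is a sequence of estimators $\tilde s_n$ with the following property. Let $\alpha$ and the r.i. norm $N$ satisfy $R_n(K_\alpha,N)\ge n^{\varepsilon-1/2}$ for some $\varepsilon>0$ and all large $n$. Then*
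$$\limsup_{n\to\infty}\ \frac{\sup_{s\in K_\alpha}\big(\mathbb E_s[N(\tilde s_n-s)^q]\big)^{1/q}}{R_n(K_\alpha,N)}<+\infty$$
*in each of the following cases:*

*(a) $N=\|\cdot\|_\infty$;*

*(b) $\chi_N(t)=O(t^\gamma)$ for some $\gamma>0$, which includes all the $\mathbb L^p$-norms with $p<\infty$;*

*(c) $N$ is arbitrary and $K_\alpha$ is bounded in a Hölder space of some exponent $\gamma>0$.*

### 3.3 Sketch of the proofs

Start from an estimator which falls within $\rho$ of $s$ with probability $1/2$. We apply it to many random perturbations of the same sample. A reverse hypercontractive inequality shows that a list of about $e^{2x}$ outputs contains a good one, except with probability $e^{-x}$.

Tests then select from the list. Their cost is the largest value of $N(s-t)$ over the pairs in the class with $\|s-t\|^2$ of order $x/n$. For a general class this cost can be $\sqrt x$ times the minimax risk.

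Symmetry enters at this point. If $N(g)$ is much larger than $\|g\|$, the orbit of $g$ contains polynomially many well separated points. By (2), these points give densities in the class which cannot be told apart. So the cost of selection is already contained in the minimax risk, as long as $x$ is of order $\log(\sqrt n\rho)$. This is exactly the confidence that Lepski's method requires. It also pays for a union bound over polynomially many losses, and polynomially many Lorentz norms control all the r.i. norms.

## 4 The theorems

For a loss satisfying **L** and a class satisfying **C**, we put
$$C_0=96\cdot2^k\sqrt k\,B(K)^{3/2},\qquad r_n(K,N)=8C_0^2\big[R_n(K,N)+n^{-1/2}\big]. \tag{3}$$
For $a\ge1$, $x\ge0$ and $r\ge n^{-1/2}$, we put
$$\psi_{a,x}(r)=r\Big(a+\frac{x}{\log(e\sqrt n\,r)}\Big)^{1/2},\qquad\psi_x=\psi_{1,x}.$$
The function $\psi_{a,x}$ is increasing, and $\psi_{a,x}(r)/r$ is nonincreasing.

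### 4.1 A deviation inequality

**Theorem 1** *Let $N$ satisfy* **L**, *let $\mathcal K$ be a scale, and assume that $r_n(K,N)\le r$ for all $K\in\mathcal K$. For every $u\ge1$ there is an estimator $\hat s$, with finitely many values, such that*
$$\mathbb P_s[N(\hat s-s)>ur]\le(e\sqrt n\,r)^{-u^2}\qquad\text{for all } s\in\bigcup_{K\in\mathcal K}K.$$

The essential case is that of a single class.

### 4.2 Adapting to the class

**Theorem 2** *Let $N$ satisfy* **L** *and let $\mathcal K$ be a scale. Given $a\ge1$ and $x\ge0$, there is an estimator $\tilde s$, with countably many values, such that for all $K\in\mathcal K$, $s\in K$ and $r\ge r_n(K,N)$,*
$$\mathbb P_s\big[N(\tilde s-s)>6\psi_{a,x}(r)\big]\le e^{-x}(\sqrt n\,r)^{-a}. \tag{4}$$
*In particular, for $q\ge1$, the choice $a=2q$, $x=0$ gives*
$$\sup_{s\in K}\big(\mathbb E_s[N(\tilde s-s)^q]\big)^{1/q}\le17\sqrt q\;r_n(K,N)\qquad\text{for all } K\in\mathcal K. \tag{5}$$

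### 4.3 Adapting to the loss

In the next statement the weights are attached to the losses. The classes need none.

**Theorem 3** *Let $\mathcal K$ be a scale and $\mathcal F$ a finite family of losses satisfying* **L**, *with weights $x_N\ge0$. There is an estimator $\tilde s$, with values in the union of the scale, such that for all $K\in\mathcal K$ and $s\in K$,*
$$\mathbb P_s\big[N(\tilde s-s)\le24\,\psi_{x_N}(r_n(K,N))\ \text{ for all } N\in\mathcal F\big]\ge1-\sum_{N\in\mathcal F}e^{-x_N}.$$

**Theorem 4** *Let $\mathcal K$ be a scale, $n\ge2$ and $q\ge1$. There is an estimator $\tilde s$, with values in the union of the scale, such that for all $K\in\mathcal K$ and $s\in K$ the following holds with $\mathbb P_s$-probability at least $1-n^{-q}$. For every r.i. norm $N$ and every $\eta\in[2^{-n},1/n]$,*
$$N(\tilde s-s)\le\kappa B(K)^3\,r\Big(1+\frac{(9+q)\log(1/\eta)}{\log(e\sqrt n\,r)}\Big)^{1/2}, \tag{6}$$
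*where*
$$r=R_n(K,N)+\chi_N(\eta)R_n(K,\|\cdot\|_\infty)+n^{-1/2}.$$

### 4.4 Extension to classes which are not nested

Let $K_1,\dots,K_J$ satisfy **C** with the same $B$, and let $K_{mm'}$ be the convex hull of $K_m\cup K_{m'}$. It satisfies **C** with $2B$. Indeed $1+(s-t)/(2B)$ is the midpoint of $1+(s-1)/B$ and $1+(1-t)/B$, and both belong to $K_{mm'}$. Adaptation then reduces to nonadaptive estimation on these hulls.

**Theorem 5** *Let $N$ satisfy* **L**, *and let $r_1,\dots,r_J$ satisfy $r_n(K_{mm'},N)\le r_m\vee r_{m'}$ for all $m,m'$. For every $x\ge0$ there is an estimator $\tilde s$ such that*
$$\mathbb P_s[N(\tilde s-s)>3\psi_x(r_m)]\le Je^{-x}\qquad\text{for all } m \text{ and all } s\in K_m.$$

## 5 Examples

### 5.1 Nested sieves

**Example 1** Let $N$ satisfy **L**, and let $S_1\subset\dots\subset S_M$ be invariant linear spaces containing the constants. Trigonometric polynomials with arbitrary nested sets of frequencies are an example. Put $d(s,S)=\inf_{t\in S}N(s-t)$. Suppose that, for each $m$ separately, some estimator satisfies
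$$\mathbb E_s[N(\hat s_m-s)]\le c\,d(s,S_m)+\mathrm{pen}(m)\qquad\text{for all } s\in\mathcal D_B.$$
Then one estimator satisfies, for all $s\in\mathcal D_B$,
$$\big(\mathbb E_s[N(\tilde s-s)^q]\big)^{1/q}\le C(k,q,B)\Big[\inf_m\{c\,d(s,S_m)+\mathrm{pen}(m)\}+n^{-1/2}\Big].$$

To see this, for $r\ge\min_m\mathrm{pen}(m)$ let $m(r)$ be the largest $m$ with $\mathrm{pen}(m)\le r$. The sets $K_r=\{s\in\mathcal D_B:\ c\,d(s,S_{m(r)})\le r\}$ form a scale, and $R_n(K_r,N)\le2r$. For every $m$, the density $s$ belongs to $K_r$ with $r=c\,d(s,S_m)+\mathrm{pen}(m)$, so (5) applies.

For bounded densities and invariant sieves, this is an analogue of Theorem 3 of Birgé & Massart (1997) for every loss satisfying **L**.

### 5.2 Scales on the torus

Proposition 1 is (5) with $k=1$.

**Proof of Proposition 2:** Take the estimators of Theorem 4, and apply (6) with $\eta=n^{-A}$ for a fixed $A\ge1$. We check that $r=O(R_n(K_\alpha,N))$ when $A$ is large enough. This is obvious in case (a). In case (b) it follows from $R_n(K_\alpha,\|\cdot\|_\infty)\le B$.

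In case (c) we may assume that $\gamma\le1$. Let $V$ be the cube of volume $\eta$ centered at 0. Then $\|T_Vg\|_\infty\le g^{**}(\eta)$, and $\|T_Vs-s\|_\infty=O(\eta^{\gamma/d})$ uniformly on $K_\alpha$. Since $w$ and $g^*$ are both nonincreasing, $N(g)\ge\chi_N(\eta)g^{**}(\eta)$. Applying $T_V$ to an arbitrary estimator therefore gives
$$\chi_N(\eta)R_n(K_\alpha,\|\cdot\|_\infty)\le R_n(K_\alpha,N)+O(\eta^{\gamma/d}).$$

In all three cases $\log(1/\eta)/\log(e\sqrt n\,r)\le A/\varepsilon$ for large $n$. Finally $N(\tilde s_n-s)\le B$ always, so the exceptional event adds at most $B/n$ to the risk. □

### 5.3 Losses stronger than the sup-norm

**Example 2 (Spheres)** Let $\mathcal X=\mathbb S^d$ with $d\ge2$, and $G=SO(d+1)$. Let $H_j$ be the space of spherical harmonics of degree $j$, whose dimension is $d_j\ge j+1$. Consider an invariant loss such that $N(g)\le c(1+j)^\beta\|g\|$ on $H_j$ for all $j$. Every Sobolev norm $\|(1-\Delta)^bg\|_p$ is of this type.

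Schur's relations give $\int\langle h,\tau g\rangle^2d\tau=\|h\|^2\|g\|^2/d_j$ for $g,h\in H_j$. Hence $T_A$ has norm at most $(|A|d_j)^{-1/2}$ on $H_j$, a device borrowed from the theory of quasirandom groups (Gowers 2008). Expanding $g$ in spherical harmonics, we get
$$N(T_A^kg)\le c\,|A|^{-k/2}\|g\|\Big(\sum_{j\ge0}(1+j)^{2\beta-k}\Big)^{1/2}.$$
For $k>2\beta+1$, a multiple of $N$ satisfies **L**. Adaptation is therefore free on every scale for all these losses.

The torus behaves differently. An invariant loss is a multiple $\Lambda_j\|\cdot\|$ of the $\mathbb L^2$-norm on the plane $E_j$ spanned by $\cos(2\pi j\cdot x)$ and $\sin(2\pi j\cdot x)$, for $j\ne0$.

**Proposition 3** *Let $N$ be an invariant loss on $\mathbb T^d$ which is finite on trigonometric polynomials. The following statements are equivalent.*

*(i) $\sup_j\Lambda_j<+\infty$.*

*(ii) For each $B$ there is a constant $C$ such that, for every $n$ and every scale with $B(K)\le B$ throughout, some estimator has risk at most $C[R_n(K,N)+n^{-1/2}]$ on each class of the scale.*

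We use the following form of the two-point argument of Lepski (1990) and Brown & Low (1996).

**Lemma 1** *Let $E$ be a space of centered functions, of dimension at most 2, on which $N=\Lambda\|\cdot\|$ with $\Lambda>1$. Let $K\subset(1+E)\cap\mathcal D_2$ contain $1$ and $1+g$, where $n\|g\|^2=\log\Lambda$. If an estimator has risk at most $C[R_n(\cdot,N)+n^{-1/2}]$ on both $\{1\}$ and $K$, then $C\ge\sqrt{\log\Lambda}/12$.*

**Proof:** The projection estimator gives $R_n(K,N)\le2\Lambda/\sqrt n$. Put $y=C/\sqrt{\log\Lambda}$ and $\Omega=\{N(\hat s-1)\ge N(g)/2\}$. Markov's inequality gives $\mathbb P_1[\Omega]\le2y/\Lambda$ and $\mathbb P_{1+g}[\Omega^c]\le6y$. By the Cauchy–Schwarz inequality,
$$\mathbb P_{1+g}[\Omega]^2\le(1+\|g\|^2)^n\,\mathbb P_1[\Omega]\le2y.$$
Hence $1\le6y+\sqrt{2y}$, which forces $y\ge1/12$. □

**Proof of Proposition 3:** Under (i), the Fourier coefficients of all $\varphi\in\Phi$ are bounded by some $c>0$. Parseval's identity gives $\int\langle\varphi,\tau g\rangle^2d\tau\le c^2\|g\|^2$. So $N/c$ satisfies **L** with $k=1$, and (5) gives (ii).

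Conversely, apply Lemma 1 to the scale formed by $\{1\}$ and $\{1+g:\ g\in E_j,\ \|g\|\le1/2\}$, with $n\ge4\log\Lambda_j$. □

### 5.4 The role of invariance and of the ordering

**Example 3** Let $p>2$, and let $E$ be spanned by one Haar function on $\mathbb T$ whose support has length $n^{-1/2}$. The class $\{1+g:\ g\in E,\ \|g\|_\infty\le1\}$ satisfies all of **C** except invariance. Lemma 1 applies to the $\mathbb L^p$-loss with $\Lambda=n^{1/4-1/(2p)}$. Adaptation between this class and $\{1\}$ thus costs a factor of order at least $\sqrt{\log n}$.

Without the ordering, the cost can be a power of $n$.

**Proposition 4** *Let $2<p\le\infty$ and $\theta=1/4-1/(2p)$. For all large $n$ there are a finite cyclic group and two classes $K,K'$ on it, satisfying* **C** *with $B=2$, whose minimax $\mathbb L^p$-risks are at most $n^{-1/p-\theta/3}$, while*
$$R_n(K\cup K',\|\cdot\|_p)\ge\kappa^{-1}n^{-1/p}.$$

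**Proof:** Let $P\in[n,2n]$ be a prime, $G=\mathcal X=\mathbb Z/P\mathbb Z$, and let $\xi$ be the Legendre symbol. Put $a=n^{-1/p-\theta}/4$ and $g=(\mathbb 1_{\{0\}}-1/P)/4$. Define
$$K=\{s\in\mathcal D_2:\|s-1\|_\infty\le a\},\qquad K'=\Big\{1+\sum_ym_y\,(a\xi+g)(\cdot-y):\ \sum_y|m_y|\le1\Big\}.$$
The minimax risk of $K$ is at most $a$.

The function $\xi$ is centered and $\langle\xi(\cdot-y),\xi(\cdot-z)\rangle=\mathbb 1_{\{y=z\}}-1/P$. Hence $|\mathbb E_s\xi(X_1-y)-am_y|\le1/P$ for $s\in K'$. Put
$$\bar m_y=\frac1{an}\sum_i\xi(X_i-y),\qquad D=\max_y|\bar m_y-m_y|.$$
Hoeffding's inequality gives $\mathbb E_sD=O(n^{-\theta}\sqrt{\log n})$.

Let $\hat m$ be a point of the unit $\ell^1$-ball closest to $\bar m$ in $\ell^\infty$. Then $\hat m-m$ has $\ell^\infty$-norm at most $2D$ and $\ell^1$-norm at most 2. The corresponding density $\hat s\in K'$ satisfies
$$\|\hat s-s\|_p\le2a+\frac1{2P}+\frac12P^{-1/p}D^{1-1/p}.$$
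Since $1-1/p>1/2$, this gives the bound for $K'$.

Finally, $1+a\xi\in K$ and $1+a\xi+g\in K'$. Their $\chi^2$-divergence is at most $2\|g\|^2\le1/(8n)$, and $\|g\|_p\ge n^{-1/p}/12$. Le Cam's two-point bound gives the last assertion. □

## 6 Proofs

We say that an estimator *locates $K$ within $\rho$* if $\mathbb P_s[N(\hat s-s)\le\rho]\ge1/2$ for all $s\in K$. As in Donoho & Liu (1991), we introduce the modulus
$$\omega(\delta)=\sup\{N(s-t):\ s,t\in K,\ \|s-t\|\le\delta\}.$$
If $K$ is convex, then $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$.

### 6.1 Reduction to finitely many values

**Lemma 2** *Let $\mathcal K$ be a totally ordered family of subsets of $\mathcal D_B$, each of which is located within $\rho$ by some estimator $\hat s_K$. Then their union is located within $4\rho$ by an estimator with finitely many values.*

**Proof:** Consider finitely many points $t_j$ of the union, at mutual distances larger than $2\rho$. They lie in a single $K$. The events $\{N(\hat s_K-t_j)\le\rho\}$ are disjoint, and each has $\mathbb P_1$-probability at least $B^{-n}/2$. So there are at most $2B^n$ such points. Fix a maximal system $t_1,\dots,t_J$. Every $s$ in the union is within $2\rho$ of one of them.

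Replace $\hat s_K$ by the first $t_j$ with $N(\hat s_K-t_j)\le3\rho$, or by $t_1$ if there is none. The new estimator locates $K$ within $4\rho$.

A randomized estimator with values in $\{t_1,\dots,t_J\}$ is a vector of $J$ nonnegative functions on $\mathcal X^n$ with sum one. These vectors form a weakly compact subset of $\mathbb L^2(\mu^{\otimes n})^J$. Those which locate $K$ within $4\rho$ form a nonempty weakly closed subset, which decreases as $K$ increases. The intersection of these subsets is therefore nonempty. □

### 6.2 An inequality for perturbed samples

Let $s\in\mathcal D_B$, $\lambda=1/(4B)$ and $s_\lambda=1+\lambda(s-1)$. The kernel
$$Qf(x)=\lambda f(x)+(1-\lambda)\int f\,d\mu$$
keeps an observation with probability $\lambda$, and otherwise replaces it by a draw from $\mu$. It transforms $s$ into $s_\lambda$.

The next lemma is a reverse hypercontractive inequality in the sense of Borell (1982) and Mossel, Oleszkiewicz & Sen (2013). We prove it directly because we need a kernel which does not depend on $s$.

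**Lemma 3** *If $f:\mathcal X^n\to[0,1]$ is measurable and $\mathbb E_{s_\lambda}f>0$, then*
$$\mathbb E_s\big[(Q^{\otimes n}f)^{-1/2}\big]\;\mathbb E_{s_\lambda}\big[f^{1/2}\big]\le1.$$

**Proof:** By monotone convergence, it is enough to treat functions $f$ bounded away from $0$ and $+\infty$.

Let $n=1$. By homogeneity we may assume that $f=1+v$ with $\int v\,d\mu=0$. Put $y=\sqrt f$ and $w=\sqrt{Qf}=\sqrt{1+\lambda v}$. Then
$$y=1+\frac v2-\frac{(y-1)^2}2,\qquad\frac1w=1-\frac{\lambda v}2+\frac{w+2}{2w}(w-1)^2.$$
Since $w+1\ge\sqrt\lambda\,(y+1)$, we have
$$(w-1)^2=\frac{\lambda^2v^2}{(w+1)^2}\le\lambda(y-1)^2.$$
Since $w^2\ge3/4$, we also have $(w+2)/w\le4$. Moreover $\int vs_\lambda\,d\mu=\lambda\int vs\,d\mu$ and $s_\lambda\ge s/B=4\lambda s$. Therefore
$$\int\frac sw\,d\mu+\int ys_\lambda\,d\mu\le2+\frac12\int(y-1)^2(4\lambda s-s_\lambda)\,d\mu\le2,$$
and the product of the two integrals is at most 1.

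We proceed by induction. Write $x=(x_1,x')$ for variables with density $s$, and $z=(z_1,z')$ for variables with density $s_\lambda$. Put
$$F(z_1,x')=[Q^{\otimes(n-1)}f(z_1,\cdot)](x'),\qquad c(z_1)=\mathbb E_{z'}[f(z_1,z')^{1/2}].$$
For fixed $x'$, the case $n=1$ and the Cauchy–Schwarz inequality give
$$\mathbb E_{x_1}\big[(Q^{\otimes n}f)^{-1/2}\big]\le\frac1{\mathbb E_{z_1}[F^{1/2}]}\le\frac{\mathbb E_{z_1}[c^2F^{-1/2}]}{(\mathbb E_{z_1}c)^2}.$$
The induction hypothesis says that $\mathbb E_{x'}[F^{-1/2}]\le1/c(z_1)$. Integrating in $x'$ yields the bound $1/\mathbb E_{z_1}c$, as required. □

### 6.3 From probability one half to high confidence

This step does not use the group. The passage through a list recalls the blowing-up argument of Ahlswede & Dueck (1976). The selection by tests follows Le Cam (1973) and Birgé (2006), with convex hypotheses built around the candidates as in Juditsky & Nemirovski (2022).

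**Proposition 5** *Let $K\subset\mathcal D_B$ be convex and contain 1. Assume that an estimator $T$ with finitely many values locates $K$ within $\rho$. For every $x\ge1$ there is an estimator $\hat s$, with finitely many values, such that*
$$\mathbb P_s\Big[N(\hat s-s)>48B\rho+4\,\omega\big(9\sqrt{Bx/n}\big)\Big]\le e^{-x}\qquad\text{for all } s\in K.$$

**Proof:** Put $M=\lceil16e^{2x}\rceil$ and $\delta=9\sqrt{Bx/n}$. We first suppose that $2n$ observations are available.

*The list.* Given the first $n$ observations $X$, draw $Z^{(1)},\dots,Z^{(M)}$ independently from $Q^{\otimes n}(X,\cdot)$. Using independent randomizations of $T$, put
$$a_i=1+\lambda^{-1}\big(T(Z^{(i)})-1\big).$$
Call $i$ *good* if $N(a_i-s)\le4B\rho$, that is, if $N(T(Z^{(i)})-s_\lambda)\le\rho$.

Let $f(z)$ be the probability that $N(T(z)-s_\lambda)\le\rho$, and let $U=Q^{\otimes n}f(X)$. Since $s_\lambda\in K$, we have $\mathbb E_{s_\lambda}f^{1/2}\ge1/2$, and Lemma 3 gives $\mathbb E_sU^{-1/2}\le2$. As $e^{-y}\le1/(2\sqrt y)$ for $y>0$,
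$$\mathbb P_s[\text{no index is good}]=\mathbb E_s(1-U)^M\le M^{-1/2}\le e^{-x}/4. \tag{7}$$

*The tests.* Let $H_i=\{t\in K:\ N(t-a_i)\le4B\rho\}$, and discard the indices for which this convex set is empty. Suppose that $H_i$ and $H_j$ are at $\mathbb L^2$-distance $d\ge\delta$. Let $g$ be the element of minimal norm in the closure of $H_i-H_j$. Then $\|g\|=d$, $\|g\|_\infty\le B$, and $\langle g,t-t'\rangle\ge d^2$ for all $t\in H_i$, $t'\in H_j$.

So there is a number $c$ such that $\langle g,\cdot\rangle\ge c+d^2/2$ on $H_i$ and $\langle g,\cdot\rangle\le c-d^2/2$ on $H_j$. We decide between $i$ and $j$ by comparing $c$ with the mean of $g$ over the last $n$ observations. The variance of $g$ is at most $Bd^2$, and $|g-\mathbb E g|\le2B$. By Bernstein's inequality, both error probabilities are at most
$$\exp\Big(-\frac{3nd^2}{32B}\Big)\le e^{-7.5x}.$$
One test is performed for each such unordered pair. We output $a_j$ for the first remaining index $j$ which loses no test, or 1 if there is none.

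Condition on the list, and suppose that $i$ is good, so that $s\in H_i$. The probability that $i$ loses a test is at most $17e^{2x}e^{-7.5x}\le e^{-x}/4$. If it loses none, the selected index $j$ exists and was not tested against $i$. There are then $t\in H_i$ and $t'\in H_j$ with $\|t-t'\|\le\delta$, and
$$N(a_j-s)\le N(a_j-t')+N(t'-t)+N(t-a_i)+N(a_i-s)\le12B\rho+\omega(\delta).$$
Together with (7), this shows that the last bound fails with probability at most $e^{-x}/2$.

*Return to $n$ observations.* Toss $2n$ coins with success probability $1/4$, conditioned to give at most $n$ successes. By Markov's inequality, the conditioning event has probability at least $1/2$. Put $X_1,X_2,\dots$ at the successes, and independent draws from $\mu$ elsewhere.

The law of the resulting vector is at most twice that of a $2n$-sample from $s^\circ=(s+3)/4\in K$. Apply the above procedure to this vector, call the output $a$, and set $\hat s=4a-3$. Since $N(\hat s-s)=4N(a-s^\circ)$, the result follows. □

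### 6.4 The modulus of an invariant class

**Lemma 4** *Let $N$ satisfy* **L** *and let $0<N(g)<+\infty$. Then $g$ has at least $\big(N(g)/(2\|g\|)\big)^{2/k}$ translates whose mutual $N$-distances are larger than $N(g)/(2k)$.*

**Proof:** The set $A=\{\tau:\ N(\tau g-g)\le N(g)/(2k)\}$ is closed. Suppose that $|A|>0$. Then $N(T_Ag-g)\le N(g)/(2k)$. Since $T_A$ is a contraction for $N$, telescoping gives $N(T_A^kg-g)\le N(g)/2$. By (1),
$$N(g)/2\le N(T_A^kg)\le|A|^{-k/2}\|g\|.$$
In all cases, therefore, $|A|\le(2\|g\|/N(g))^{2/k}$.

If $\tau_1,\dots,\tau_M$ have been chosen and $M|A|<1$, we can choose $\tau_{M+1}$ outside $\bigcup_i\tau_iA$. By invariance, $N(\tau_{M+1}g-\tau_ig)>N(g)/(2k)$ for all $i\le M$. The construction continues until the stated number is reached. □

**Proposition 6** *Let $N$ satisfy* **L** *and let $K$ satisfy* **C**. *Assume that an estimator $T$ with finitely many values locates $K$ within $\rho\ge n^{-1/2}$, and put $\ell=\log(e\sqrt n\rho)$. Then*
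$$\omega\big(\sqrt{\ell/(kn)}\big)\le2^{k+1}B\rho.$$

**Proof:** Let $g=s-t$ with $s,t\in K$ and $n\|g\|^2\le\ell/k$. Finitely many $N$-balls of radius $\rho$ cover $K$. Two distinct points of the segment $[s,t]$ thus lie in the same ball, and $N(g)<+\infty$.

Suppose that $N(g)>2^{k+1}B\rho$. Since $B\ge2$, $n\rho^2=e^{2\ell-2}$ and $\ell\le e^{\ell-1}$,
$$\Big(\frac{N(g)}{2\|g\|}\Big)^2>\frac{4^{k+1}n\rho^2}{\ell}\ge4^{k+1}e^{\ell-1}>4^ke^\ell.$$
Lemma 4 provides $M>4e^{\ell/k}$ translates $\tau_ig$. By (2) and invariance, the densities $s_i=1+\tau_ig/B$ belong to $K$. Their mutual distances exceed $2^k\rho/k\ge2\rho$, so the events $\Omega_i=\{N(T-s_i)\le\rho\}$ are disjoint.

By the Cauchy–Schwarz inequality,
$$\frac14\le\mathbb P_{s_i}[\Omega_i]^2\le\Big(1+\frac{\|g\|^2}{B^2}\Big)^n\mathbb P_1[\Omega_i]\le e^{\ell/k}\,\mathbb P_1[\Omega_i].$$
Summing over $i$ gives $M\le4e^{\ell/k}$, a contradiction. □

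### 6.5 Proof of Theorem 1

By (3), $B(K)$ takes only finitely many values on $\mathcal K$. For one of these values, the corresponding subfamily has the same union as $\mathcal K$. Otherwise we could pick, for each value, a point missed by its subfamily, and all these points would lie in one class of $\mathcal K$. We may therefore assume that $B(K)=B$ is constant. The union $\bar K$ then satisfies **C** with this $B$.

Put $\rho=r/C_0^2$, which is at least $n^{-1/2}$. Each class has minimax risk smaller than $\rho/8$, so Markov's inequality shows that it is located within $\rho/4$. By Lemma 2, an estimator with finitely many values locates $\bar K$ within $\rho$.

Let $\ell=\log(e\sqrt n\rho)$ and $v=C_0u$. Apply Proposition 5 to $\bar K$ with $x=v^2\ell$. By Proposition 6, the resulting bound on the error is at most
$$48B\rho+36\,v\sqrt{Bk}\;2^{k+1}B\rho\le C_0v\rho=ur.$$
Moreover $\log(e\sqrt n\,r)=\ell+2\log C_0\le C_0^2\ell$, so that $e^{-x}\le(e\sqrt n\,r)^{-u^2}$. □

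### 6.6 Proof of Theorems 2 and 5

For Theorem 2 we use the rule of Lepski (1991). Write $\psi=\psi_{a,x}$ and $r_l=2^ln^{-1/2}$ for $l\ge0$. Apply Theorem 1 to the classes with $r_n(K,N)\le r_l$, taking $u=\psi(r_l)/r_l$. This gives an estimator $\hat s_l$ which satisfies, on these classes,
$$\mathbb P_s[N(\hat s_l-s)>\psi(r_l)]\le e^{-x}(e2^l)^{-a}.$$
If there is no such class, put $\hat s_l=1$. Let $\hat\jmath$ be the smallest $j$ such that
$$N(\hat s_j-\hat s_l)\le2\psi(r_l)\qquad\text{for all } l\ge j.$$
Put $\tilde s=\hat s_{\hat\jmath}$, or $\tilde s=1$ if there is no such $j$.

Let $s\in K$ and $r\ge r_n(K,N)$, and choose $j$ with $r\le r_j<2r$. The inequalities $N(\hat s_l-s)\le\psi(r_l)$ hold for all $l\ge j$, except with probability at most
$$e^{-x}\sum_{l\ge j}(e2^l)^{-a}\le e^{-x}2^{-ja}\le e^{-x}(\sqrt n\,r)^{-a}.$$
When they hold, $\hat\jmath\le j$ and $N(\tilde s-s)\le3\psi(r_j)\le6\psi(r)$. This proves (4).

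For $a=2q$ and $x=0$, the variable $Y=N(\tilde s-s)/\big(6\sqrt{2q}\,r_n(K,N)\big)$ satisfies $\mathbb P_s[Y>y]\le y^{-2q}$ for $y\ge1$. Hence $\mathbb E_sY^q\le2$, which gives (5).

For Theorem 5 we use auxiliary estimators indexed by pairs, an idea of Goldenshluger & Lepski (2011). Theorem 1 provides estimators $\hat s_{mm'}=\hat s_{m'm}$ whose error on $K_{mm'}$ exceeds $\psi_x(r_m\vee r_{m'})$ with probability at most $e^{-x}$. Call $m$ *admissible* if
$$N(\hat s_{mm}-\hat s_{mm'})\le2\psi_x(r_m\vee r_{m'})\qquad\text{for all } m'.$$
Let $\hat m$ minimize $r_m$ among the admissible indices, and put $\tilde s=\hat s_{\hat m\hat m}$, or 1 if no index is admissible.

Let $s\in K_m$. With probability at least $1-Je^{-x}$, all the $\hat s_{mm'}$ obey their bounds. Then $m$ is admissible, $r_{\hat m}\le r_m$, and
$$N(\tilde s-s)\le N(\hat s_{\hat m\hat m}-\hat s_{\hat mm})+N(\hat s_{\hat mm}-s)\le3\psi_x(r_m).\qquad\square$$

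### 6.7 Proof of Theorems 3 and 4

For $N\in\mathcal F$, let $\tilde s_N$ be the estimator of Theorem 2 with $a=1$ and $x=x_N$. For $t$ in the union of the scale, let $\rho_N(t)$ be the smallest number $2^jn^{-1/2}$ which is at least $r_n(K,N)$ for some $K\ni t$. Thus $\rho_N(t)\le2r_n(K,N)$ for every $K\ni t$.

For two points $t,t'$, the families $\{K:\ t\in K\}$ and $\{K:\ t'\in K\}$ are nested, because $\mathcal K$ is totally ordered. The vectors $(\rho_N(t))_{N\in\mathcal F}$ are therefore totally ordered coordinatewise. Call $t$ *feasible* if
$$N(\tilde s_N-t)\le6\psi_{x_N}(\rho_N(t))\qquad\text{for all } N\in\mathcal F.$$
Let $\tilde s$ be a feasible point which minimizes the integer $\sqrt n\sum_N\rho_N(t)$, or 1 if no point is feasible. It is a function of the countably valued vector $(\tilde s_N)$, so it is measurable.

By (4), $s$ is feasible with probability at least $1-\sum_Ne^{-x_N}$. In that case the total ordering gives $\rho_N(\tilde s)\le\rho_N(s)$ for every $N$. Hence
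$$N(\tilde s-s)\le12\psi_{x_N}(\rho_N(s))\le24\psi_{x_N}(r_n(K,N)),$$
which proves Theorem 3.

For Theorem 4, let $\mathcal F$ consist of the sup-norm and of the families $\mathcal F_1,\dots,\mathcal F_n$ of Proposition 7 below. Give the sup-norm the weight $1+q\log n$, and each member of $\mathcal F_J$ the weight $3J+q\log n$. Then
$$\sum_{N\in\mathcal F}e^{-x_N}\le n^{-q}\Big(e^{-1}+\sum_{J\ge1}4^Je^{-3J}\Big)\le n^{-q}.$$

We work on the event of Theorem 3. Given $N$ and $\eta$, take $J=\lceil\log_2(1/\eta)\rceil\le n$. The weights of the sup-norm and of the members of $\mathcal F_J$ are at most $x=(9+q)\log(1/\eta)$. Let $C=192C_0^2$, computed with $k=1$.

If $N'\in\mathcal F_J$ and $N'\le N$, then $R_n(K,N')\le R_n(K,N)$, and so $N'(\tilde s-s)\le C\psi_x(r)$. Next write $\chi=\chi_N(\eta)\le1$ and $R=R_n(K,\|\cdot\|_\infty)$. Since $\psi_x(r)/r$ is nonincreasing,
$$\chi\|\tilde s-s\|_\infty\le C\chi\,\psi_x(R+n^{-1/2})\le C\psi_x(\chi R+n^{-1/2})\le C\psi_x(r).$$
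Inequality (8) below now gives $N(\tilde s-s)\le7C\psi_x(r)$, which is (6). □

## 7 A result on the approximation of rearrangement invariant norms

Reductions of symmetric norms to polynomially many ordered norms are used in the theory of algorithms; see Andoni, Nguyen, Nikolov, Razenshteyn & Waingarten (2017) and Chakrabarty & Swamy (2019). Here is the version we need.

**Proposition 7** *For each $J\ge1$ there is a family $\mathcal F_J$ of at most $4^J$ invariant losses, each bounded by the sup-norm, such that for every r.i. norm $N$ and every bounded $g$,*
$$N(g)\le4\max\{N'(g):\ N'\in\mathcal F_J,\ N'\le N\}+3\chi_N(2^{-J})\|g\|_\infty. \tag{8}$$

**Proof:** Put $N_j(g)=g^{**}(2^{-j})$ for $j\ge0$, and $N_{-1}=0$. The $N_j$ are r.i. norms which increase with $j$. Consider the nonincreasing sequences $b=(b_0,\dots,b_{J-1})$ with values in $\{0,2^{-J},2^{-J+1},\dots,1\}$. Their number is $\binom{2J+1}{J}\le4^J$. With $b_J=0$, let $\mathcal F_J$ consist of the losses
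$$N_b=\sum_{j<J}(b_j-b_{j+1})N_j=\sum_{j<J}b_j(N_j-N_{j-1}).$$

Let $w\in W$. Being nonincreasing, $w$ is a mixture $\int t^{-1}\mathbb 1_{(0,t)}\,dm(t)$ for some measure $m$ on $(0,1]$ of mass at most 1. Then
$$\int wg^*=\int g^{**}\,dm,\qquad m\big((0,2^{-J}]\big)\le\int_0^{2^{-J}}w\le\chi_N(2^{-J}).$$
For $2^{-j-1}<t\le2^{-j}$ one has $N_j(g)\le g^{**}(t)\le2N_j(g)$. Let $a_j$ be the mass of this interval, and put $S=\sum_{j<J}a_jN_j$. We obtain
$$S(g)\le\int wg^*\le2S(g)+\chi_N(2^{-J})\|g\|_\infty.$$

Summation by parts gives $S=\sum_{j<J}A_j(N_j-N_{j-1})$, where $A_j=\sum_{j\le i<J}a_i$. Let $b_j$ be the largest allowed value not exceeding $A_j$. The sequence $b$ is nonincreasing, and $b_j\le A_j\le2b_j+2^{-J}$. Therefore
$$N_b\le S\le N\qquad\text{and}\qquad S(g)\le2N_b(g)+2^{-J}\|g\|_\infty.$$
Since $2^{-J}\le\chi_N(2^{-J})$, we get $\int wg^*\le4N_b(g)+3\chi_N(2^{-J})\|g\|_\infty$. Taking the supremum over $w$ gives (8). □
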